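# Polynomial-Time Reconstruction of Recurrent Linear Networks with Random Multipath Delays from One Power Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spectral Independence Criterion tells cause from effect for two time series related by one linear filter. We show that an independence postulate of the same kind allows a network with feedback loops to be learned efficiently from a *single* time series.

The network is linear, is driven by independent white noise, and satisfies a small-gain condition. Each link has at least three taps of comparable size, placed at random in a window of length $m$, and a random conduction delay from a longer range $M$. Call a link audible if it lies on a walk to the recorded node whose gain and noise levels are at least $\gamma$. Suppose that $m$ and $M/m$ are at least $\gamma^{-K}$. Then a polynomial-time algorithm finds every audible link from $m\gamma^{-K}$ samples, with probability at least $1-\gamma$. It recovers the shape of each filter up to sign, shift and time reversal, and joins the audible links correctly at every node that receives one. It reports no false link or junction, and it predicts the power of the recorded node after any set of links is cut.

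The exponent $K$ depends only on the stability margin and the balance of the taps. The size and topology of the graph are unrestricted, the coefficients need not be generic, and the noise may be Gaussian.

## 1 Introduction

Imagine that one electrode records one node of a large network. The other nodes are hidden, their number is unknown, and they excite each other through feedback loops. We cannot stimulate or cut anything. The task is to draw the wiring diagram.

The recorded node might be a neural population receiving input from many brain areas, or a microphone at the end of a system of ducts. In both cases the data are a single noisy signal. If that signal is Gaussian, its power spectrum contains all there is to know about it, and many different networks can have the same spectrum. Some assumption is needed.

The thesis [1] and the article [2] introduced such an assumption for two time series related by $Y=h*X$. Following the principle of independence of cause and mechanism (ICM) [4], they postulate that the gain $|\hat h|^2$ is uncorrelated, across frequencies, with the spectrum of $X$. This Spectral Independence Criterion (SIC) decides between $X\to Y$ and $Y\to X$. It presupposes that both series are recorded, that nothing is hidden, and that there is no feedback. The application that motivates it, effective connectivity in the brain, calls for a method without these restrictions.

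Our objective is to show that independence of mechanisms can reveal the hidden network itself, at polynomial cost. We consider networks satisfying a small-gain condition, whose links consist of a few randomly placed taps and a much longer random delay. For these we reconstruct the part of the network whose influence on the recording is at least $\gamma$. As a special case, take a strongly connected network on $N$ nodes, with diameter $O(\log N)$ and with link strengths and noise levels bounded below. For delay ranges of sufficiently large polynomial size, its whole graph is recovered from $N^{O(1)}$ samples of one node in time $N^{O(1)}$.

The reason is that the gains of independently chosen links vary independently as the frequency varies. Each frequency therefore acts as a randomized experiment on all links at once, and the power spectrum lists the outcomes. We first decode the design of these experiments from the spectrum itself. We then extrapolate to experiments in which links are removed.

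### 1.1 Outline

Section 2 collects terminology and an analytic tool, and Section 3 reviews earlier work. Section 4 formulates the postulate. Section 5 describes the resulting autocovariance. Section 6 derives the identifiability results, ending with the main result, Theorem 2. Section 7 summarizes the algorithm and shows that three of its restrictions are necessary. Section 8 gives an outlook.

## 2 Basic Terminology and Preliminaries

### 2.1 Time series and networks

For a centred weakly stationary series $Y$ we write $C(t)=\mathbb E[Y(0)Y(t)]$ and $S(\nu)=\sum_tC(t)e^{-2\pi i\nu t}$. For a function $f$ on a circle or torus, $\|f\|_{\mathcal F}$ is the sum of the moduli of its Fourier coefficients. This norm is submultiplicative and dominates the supremum norm. Unit vectors are written $\mathbf 1_j$. For a vector $q$ of nonnegative integers, $|q|=\sum q_j$, $q!=\prod q_j!$ and $x^q=\prod x_j^{q_j}$.

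Fix $\rho\in(0,1)$ and $\kappa\ge3$, and put $B=(1-\rho)^{-2}$. Constants implied by $O(\cdot)$ depend only on $\rho$ and $\kappa$.

**Definition 1 (Network).** Let $G=(V,L)$ be a finite directed graph with a distinguished node $o$, the *sensor*. Directed cycles and self-loops are allowed. Each link $\ell\in L$ has a conduction delay $\tau_\ell\in\mathbb N$ and its own set of *taps*. A tap $e\in\ell$ has a real coefficient $b_e\ne0$ and an offset $s_e\in\mathbb N$. The signals obey

$$X_v(t)=\sum_{\ell:\,u\to v}\ \sum_{e\in\ell}b_e\,X_u(t-\tau_\ell-s_e)+\sigma_v\xi_v(t),\tag{1}$$

and only $Y=X_o$ is recorded. Put $\beta_\ell=\sum_{e\in\ell}|b_e|$ and $w_e=b_e/\beta_\ell$. We assume:

- **(A1)** At every node, the sum of $\beta_\ell$ over the incoming links is at most $\rho$.
- **(A2)** Every link has at least three taps, and $|w_e|\ge1/\kappa$ for every tap.
- **(A3)** The $\xi_v(t)$ are independent, with mean $0$, variance $1$ and fourth moment at most $\kappa$. Moreover $0\le\sigma_v\le1$.

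By (A1), iterating (1) gives an absolutely convergent expansion of the stationary solution. By (A2), a link has at most $\kappa$ taps.

### 2.2 Walks

The *gain* of a directed walk is the product of the $\beta_\ell$ along it. By (A1), the walks of length $j$ that end at a given node have total gain at most $\rho^j$.

For $q\in\mathbb N_0^L$, let $W(q)$ be the number of walks that end at $o$ and use each link $\ell$ exactly $q_\ell$ times. Thus $W(0)=1$. We call $q$ a *walk vector* if $W(q)>0$. All the corresponding walks start at the same node, because

$$\sum_\ell q_\ell\big(\mathbf 1_{\mathrm{tail}(\ell)}-\mathbf 1_{\mathrm{head}(\ell)}\big)=\mathbf 1_{\mathrm{start}(q)}-\mathbf 1_o.\tag{2}$$

They also visit the same set of nodes. Put $\alpha_q=\sigma_{\mathrm{start}(q)}W(q)\beta^q$ for walk vectors, $\alpha_q=0$ otherwise, and $A_q=\alpha_q^2$. Then

$$\sum_{|q|=j}\alpha_q\le\rho^j,\qquad\sum_q\alpha_q\le\sqrt B,\qquad\sum_{|q|\ge j}A_q\le B\rho^{2j}.\tag{3}$$

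**Definition 2 (Audibility).** A walk ending at $o$ is *$\gamma$-audible* if its gain is at least $\gamma$ and $\sigma_v\ge\gamma$ at each of its nodes. A link is $\gamma$-audible if it lies on such a walk.

We usually omit $\gamma$. Every terminal segment of an audible walk is audible.

### 2.3 Analytic continuation

**Theorem 1 (Two-constants theorem; see [15, Section 4.3]).** *Let $\Omega\subset\mathbb C$ be a bounded domain, $I$ a Borel subset of its boundary, and $f$ holomorphic near $\overline\Omega$. If $|f|\le1$ on $\Omega$ and $|f|\le\varepsilon\le1$ on $I$, then $|f(t)|\le\varepsilon^\theta$ for $t\in\Omega$, where $\theta$ is the harmonic measure of $I$ seen from $t$.*

We need a consequence whose constants do not depend on the number of variables.

**Lemma 1.** *There is $\theta=\theta(\kappa)\in(0,1]$ with the following property. Let $P$ be a polynomial in $d$ variables with $|P|\le1$ on the closed unit polydisc and $|P|\le\varepsilon\le1$ on the real cube $[1-1/\kappa,1]^d$. Then the homogeneous part $P_j$ of degree $j$ is bounded by $(8\kappa)^j\varepsilon^\theta$ on the unit polydisc. So is each coefficient of $P_j$.*

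*Proof.* Put $\eta=1/\kappa$ and

$$\Omega=\{t:\operatorname{Im}t>0,\ |1+t^2|<1+\eta/4\}.$$

The map $t\mapsto1+t^2$ takes $\Omega$ conformally onto a disc slit along $[1,1+\eta/4)$. The slit corresponds to the real interval $I=\{t^2<\eta/4\}$. Let $\theta>0$ be the harmonic measure of $I$ seen from $i$.

Given $x\in\mathbb C^d$ with all $|x_k|\le\eta/8$, define

$$\varphi_k(t)=(1-\eta/2)(1+t^2)+\operatorname{Re}x_k+t\operatorname{Im}x_k .$$

Then $\varphi(i)=x$. On $\overline\Omega$ we have $|t|^2\le3$, so the sum of the last two terms has modulus at most $\eta/4$. Hence $|\varphi_k|\le(1-\eta/2)(1+\eta/4)+\eta/4\le1$ on $\overline\Omega$, and $\varphi_k\in[1-\eta,1]$ on $I$. Theorem 1 applied to $P\circ\varphi$ gives $|P(x)|\le\varepsilon^\theta$. Cauchy's estimates on the polydisc of radius $\eta/8$ give both claims. ∎

## 3 Some Approaches to Network Inference

### 3.1 Spectral independence

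In [1, 2], SIC is justified by concentration of measure for a randomly rotated coefficient vector. Besserve et al. [3] prove that the causal direction of a pair is identified with probability tending to one as the length of a random filter grows. The general idea of expressing ICM by random transformations of a mechanism is developed in [5]. These identifiability results concern two recorded series and one mechanism.

### 3.2 Networks with hidden nodes

Hayden, Yuan and Gonçalves [6] identify the network among the recorded nodes from their full cross-spectrum, under assumptions that include minimum phase. Hidden nodes can be located when they are well separated in a tree-like network [7]. With partial measurements and *known* structure, there are criteria for identifying transfer functions [8] and lagged effects [9]. For linear non-Gaussian models with hidden variables and cycles, Dai et al. [10] characterize the equivalence classes of graphs. To our knowledge, no published result learns an unknown recurrent network from one passively recorded node with polynomial bounds on samples and time.

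### 3.3 Related ideas from other fields

The closest result in spirit is that of Gutkin and Smilansky [11]. They show that the exact spectrum, or scattering phase, of a simple quantum graph with rationally independent bond lengths and suitable vertex conditions determines the graph. We borrow their idea that unrelated lengths label paths. Their theorem concerns undirected graphs and exact data. An autocovariance, in contrast, shows only *differences* of path lengths, mixed over all noise sources.

Recovering a single sparse filter from an autocorrelation without coincident lags is a known phase retrieval problem [12]. The parity test in Lemma 5 is modelled on Voronoi's characterization of the relevant vectors of a lattice [13]. Proving that a linear program is stable by complex analysis follows the approach of Moitra and Saks to population recovery [14].

## 4 ICM for Recurrent Networks

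### 4.1 An introductory example

Take two links with filters $h_1,h_2$, and unit noise at every node. If both links run from separate sources into the sensor, then

$$S=1+|\hat h_1|^2+|\hat h_2|^2.$$

If the second link feeds the first, then

$$S=1+|\hat h_1|^2+|\hat h_1|^2|\hat h_2|^2.$$

In each case $S$ is a polynomial in the gains, and its monomials list the walks to the sensor. If the gains vary independently with the frequency, this polynomial is unique.

Three difficulties arise in general. The gains are not observed. Feedback replaces the polynomial by an infinite series. Finally, we see the series only where links transmit, whereas its coefficients describe its behaviour where all links are cut.

### 4.2 The postulate

**Postulate 1 (Independent delays).** The offsets $s_e$ are uniform on $\{1,\dots,m\}$ and the conduction delays $\tau_\ell$ are uniform on $\{1,\dots,M\}$. They are drawn once, independently of each other and of the noise. The graph, the coefficients and the noise levels are fixed beforehand.

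We will take $M$ much larger than $m$. Each link is then a cluster of echoes that arrives after a long journey.

The postulate replaces the random rotation of [1] by a random placement of the coefficients. A random rotation typically makes the $\ell^1$ norm of a filter about $\sqrt m$ times its Euclidean norm, which is incompatible with (A1) at fixed energy.

### 4.3 The pathway series

Give each tap a variable $z_e$ on the unit circle, and set

$$g_\ell(z)=\sum_{e\in\ell}w_ez_e,\qquad x_\ell(z)=|g_\ell(z)|^2\in[0,1].$$

We write $g_\ell(\nu)$ and $x_\ell(\nu)$ for the values at $z_e=e^{-2\pi i\nu s_e}$. The transfer function of $\ell$ is $\beta_\ell e^{-2\pi i\nu\tau_\ell}g_\ell(\nu)$. Expanding (1) over walks gives

$$S(\nu)=\sum_{\mathrm{start}(q)=\mathrm{start}(q')}\alpha_q\alpha_{q'}\,g(\nu)^q\,\overline{g(\nu)^{q'}}\,e^{-2\pi i\nu(q-q')\cdot\tau}.\tag{4}$$

The terms with $q=q'$ sum to $\Phi(x(\nu))$, where

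$$\Phi(x)=\sum_qA_qx^q.$$

We call $\Phi$ the *pathway series*. The conduction delays will move the other terms to lags that we never use.

Let $\Lambda$ be the lattice of integer vectors, indexed by taps, whose entries sum to zero on each link. Then

$$\Phi(x(z))=\sum_{n\in\Lambda}c(n)z^n,\qquad\sum_n|c(n)|\le B.$$

We call $n$ an *echo*, $c(n)$ its amplitude and $n\cdot s$ its lag. An echo $\mathbf 1_e-\mathbf 1_f$, with $e\ne f$ in the same link, is a *root*.

**Remark 1.** For two filters in series driven by one source of unit variance, $c(0)$ is the product of their energies. The statement $C(0)\approx c(0)$ is then the SIC equation of [1]. Lemma 4 below extends it from the zero echo to all significant echoes.

## 5 Spectral Independence and Echoes

### 5.1 Exact relations between amplitudes

The following relations hold whatever the rest of the network does. For integer vectors, write $n'\preceq n$ if $|n'_e|\le|n_e|$ for all $e$.

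**Lemma 2.** *Let $n,n'\in\Lambda$.*

*(a) If $c(n)\neq0$, its sign is that of $\prod_e w_e^{n_e}$. Every monomial of $\Phi$ that contributes to $c(n)$ does so with this sign.*

*(b) If $n'\equiv n\pmod 2$ and $n'\preceq n$, then $|c(n')|\ge|c(n)|$.*

*(c) If $r$ is a root, $n\equiv r\pmod 2$ and $n\ne\pm r$, then for every integer $D\ge1$,*

$$|c(r)|-|c(n)|\ge\frac{|c(r)|-B\rho^{2D}}{D+1}.$$

*(d) For distinct taps $e,f,k$ of one link, the quantity*

$$|w_k|\,\big(|c(\mathbf 1_e-\mathbf 1_f)|-|c(\mathbf 1_e+\mathbf 1_f-2\cdot\mathbf 1_k)|\big)$$

*is symmetric in $e,f,k$.*

*Proof.* Expand $g^q$ and $\overline{g^q}$ by the multinomial theorem, and let $y_e$ be the total exponent of $w_e$. This gives

$$c(n)=\sum_yA_q\,(q!)^2\prod_e\frac{w_e^{y_e}}{\big(\frac{y_e+n_e}2\big)!\,\big(\frac{y_e-n_e}2\big)!},\qquad q_\ell=\frac12\sum_{e\in\ell}y_e.\tag{5}$$

The sum runs over $y_e\ge|n_e|$ with $y_e\equiv n_e\pmod2$. The parity condition proves (a).

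For fixed $y$, the term in (5) depends only on the moduli $|n_e|$. Raising one of them from $j$ to $j+2$ multiplies it by

$$\frac{y_e-j}{y_e+j+2}\in[0,1).$$

This proves (b).

In (c) we have $r\preceq n$, and $|n_e|\ge|r_e|+2$ for some $e$. For terms with $|q|\le D$ we have $y_e\le2D$, so the displayed factor is at most $D/(D+1)$. By (3), these terms contribute at least $|c(r)|-B\rho^{2D}$ to $|c(r)|$. The other terms do not increase in modulus. This proves (c).

For (d), write $y_e=2i+1$, $y_f=2i'+1$ and $y_k=2j$. Subtract the moduli of the two sums term by term, using

$$\frac1{j!\,j!}-\frac1{(j+1)!\,(j-1)!}=\frac1{j!\,(j+1)!},$$

where $1/(-1)!=0$. After multiplication by $|w_k|$, the three taps contribute

$$\frac{|w_e|^{2i+1}}{i!\,(i+1)!}\cdot\frac{|w_f|^{2i'+1}}{i'!\,(i'+1)!}\cdot\frac{|w_k|^{2j+1}}{j!\,(j+1)!}.$$

The remaining factors depend on $i,i',j$ only through $i+i'+j$. The sum is therefore symmetric. ∎

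### 5.2 Only polynomially many echoes matter

Define

$$\Lambda(q)=\Big\{n\in\Lambda:\sum_{e\in\ell}|n_e|\le2q_\ell\text{ for all }\ell\Big\},\qquad Q(\varepsilon)=\{q:\alpha_q\ge\varepsilon\},\qquad E(\varepsilon)=\bigcup_{q\in Q(\varepsilon)}\Lambda(q).$$

If $n\in E(\varepsilon)$, $n'\in\Lambda$ and $n'\preceq n$, then $n'\in E(\varepsilon)$. Put $a=2+2\log\kappa/\log(1/\rho)$.

**Lemma 3.** *Let $0<\varepsilon<1$.*

*(a) Every $q\in Q(\varepsilon)$ has $|q|\le\log\varepsilon/\log\rho$.*

*(b) $\sum_{n\notin E(\varepsilon)}|c(n)|\le\sum_{q\notin Q(\varepsilon)}A_q\le\sqrt B\,\varepsilon$.*

*(c) Every $n\in E(\varepsilon)$ has $|c(n)|\ge\varepsilon^a$. In particular $|E(\varepsilon)|\le B\varepsilon^{-a}$.*

*Proof.* Part (a) follows from $\alpha_q\le\rho^{|q|}$.

The function $x(z)^q$ has Fourier support $\Lambda(q)$ and norm $\|x^q\|_{\mathcal F}\le1$. This gives the first inequality in (b). The second follows from (3), since $A_q\le\varepsilon\alpha_q$ outside $Q(\varepsilon)$.

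By (5) and (A2), every nonzero Fourier coefficient of $x^q$ has modulus at least $\kappa^{-2|q|}$. There is no cancellation, by Lemma 2(a). So if $q\in Q(\varepsilon)$ and $n\in\Lambda(q)$, then $|c(n)|\ge\varepsilon^2\kappa^{-2|q|}\ge\varepsilon^a$. ∎

### 5.3 Concentration

Until Theorem 2 we assume that $\sigma_o\ge\gamma$ and that $\gamma$ is smaller than a suitable constant depending on $\rho$ and $\kappa$. With $\theta$ from Lemma 1, set

$$K_0=\frac1\theta\Big(15+\frac{2\log(8\kappa)}{\log(1/\rho)}\Big),\qquad\varepsilon_0=\gamma^{K_0},\qquad\varepsilon_{j+1}=\varepsilon_j^{a+1},\qquad\delta=\varepsilon_4,$$

$$J=\lceil2\log\gamma/\log\rho\rceil,\qquad D=\lceil\log\varepsilon_3/\log\rho\rceil.$$

The numbers $\varepsilon_0,\dots,\varepsilon_4$ are fixed powers of $\gamma$, while $J$ and $D$ are $O(\log(1/\gamma))$. Write $E_j=E(\varepsilon_j)$ and $E^*=E_3+E_3+E_3$. These sets do not depend on the delays. They are symmetric and contain $0$, and $|E^*|\le\gamma^{-O(1)}$. Every $n\in E^*$ satisfies $|n\cdot s|\le3Dm$.

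Given $Y(1),\dots,Y(T)$, put $T'=\lfloor T/2\rfloor$. For $|t|\le3Dm$, let $\hat C(t)$ be

$$\frac1{T'}\sum_{i=1}^{T'}Y(i)\,Y(i+|t|),$$

rounded to a dyadic rational with error at most $\delta/4$. For $j=0,1,2$, define the sets of observed peaks

$$U_j=\{t:\ |t|\le3Dm,\ |\hat C(t)|\ge\varepsilon_j^a/2\}.$$

**Lemma 4 (Concentration for independent delays).** *Assume Postulate 1. There is $K=K(\rho,\kappa)$ such that, if*

$$m\ge\gamma^{-K},\qquad M\ge m\gamma^{-K},\qquad T\ge m\gamma^{-K},\tag{6}$$

*then the following hold with probability at least $1-\gamma$.*

*(a) The map $n\mapsto n\cdot s$ is injective on $E^*$.*

*(b) $|\hat C(t)-\sum_{n\cdot s=t}c(n)|\le\delta$ for $|t|\le3Dm$, and $|\hat C(n\cdot s)-c(n)|\le\delta$ for $n\in E^*$.*

*(c) $E_j\cdot s\subset U_j\subset E_{j+1}\cdot s$ for $j=0,1,2$.*

*(d) For every $F\subset L$, the variance of $Y$ after removal of the links outside $F$ is within $\delta$ of $\sum_{\operatorname{supp}q\subset F}A_q\int x(z)^q\,dz$. Here $dz$ is the uniform probability measure on the torus.*

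*Proof.* A nonzero integer combination of the offsets takes any given value with probability at most $1/m$. For the conduction delays the bound is $1/M$. Hence (a) fails with probability at most $|E^*|^2/m$. There are three further sources of error.

*Coincident echoes.* The sum

$$Z_1=\sum_{n\in E^*}\ \sum_{n'\ne n}|c(n')|\,\mathbb I\{n'\cdot s=n\cdot s\}$$

has expectation at most $B|E^*|/m$.

*Off-diagonal terms.* The term $(q,q')$ of (4) has $\mathcal F$-norm at most $\alpha_q\alpha_{q'}$, and its lags lie within $m(|q|+|q'|)$ of $(q-q')\cdot\tau$. The terms with $q\ne q'$ therefore contribute to the lags $|t|\le 3Dm$ at most

$$Z_2=\sum_{q\ne q'}\alpha_q\alpha_{q'}\,\mathbb I\big\{|(q-q')\cdot\tau|\le m(3D+|q|+|q'|)\big\}.$$

By (3), $\mathbb EZ_2=O(Dm/M)$.

*Sampling error.* Condition on the delays. A block of $T'$ consecutive values of $Y$ is the image of the noise $\xi$ under a linear map of squared operator norm at most $\sup S\le B$. Before rounding, $\hat C(t)$ is therefore an unbiased quadratic form $\xi^\top H\xi$, where $H$ has rank at most $T'$ and norm at most $B/T'$. By (A3), its variance is at most $\kappa\|H\|_{\mathrm{HS}}^2\le\kappa B^2/T'$. By Chebyshev's inequality, some sampling error exceeds $\delta/4$ with probability $O(Dm/(T\delta^2))$.

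For $K$ large, with probability at least $1-\gamma$, statement (a) holds, $Z_1,Z_2\le\delta/4$, and all sampling errors are at most $\delta/4$. This gives (b).

The first inclusion in (c) follows from Lemma 3(c). If $t\notin E_{j+1}\cdot s$, then Lemma 3(b) gives $|\hat C(t)|\le\sqrt B\varepsilon_{j+1}+\delta<\varepsilon_j^a/2$. This is the second inclusion.

Removing links only deletes terms from (4) and (5). By Lemma 2(a), it cannot increase any $|c(n)|$. The error at lag $0$ is thus at most $Z_1+Z_2$ for every $F$, which proves (d). ∎

## 6 Identifiability Results

In Lemmas 5 to 8 we work on the event of Lemma 4. We recover first the links, then the pathway series, and finally the graph.

### 6.1 Recovering the links

The peaks of $\hat C$ include the roots together with many of their integer combinations. Parity separates the two. Call $t\in U_1\setminus\{0\}$ *primitive* if

$$|\hat C(t-2u)|<|\hat C(t)|-2\delta\qquad\text{for all }u\in U_2\setminus\{0,t\}.\tag{7}$$

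**Lemma 5 (Parity test).** *Let $t\in U_1\setminus\{0\}$, and let $n$ be the unique element of $E_2$ with lag $t$. Then $t$ is primitive if and only if $n$ is a root.*

*Proof.* Suppose that $n$ is a root. Since $|c(n)|\ge\varepsilon_1^a/4$, Lemma 2(c) gives

$$|c(n)|-|c(n')|\ge\frac{\varepsilon_1^a/4-B\varepsilon_3^2}{D+1}\ge\varepsilon_2\qquad\text{for }n'\in\Lambda,\ n'\equiv n\ (\mathrm{mod}\ 2),\ n'\ne\pm n.\tag{8}$$

Each $u$ in (7) is the lag of some $n''\in E_3\setminus\{0,n\}$. Then $n'=n-2n''$ lies in $E^*$ and differs from $\pm n$. Since $\varepsilon_2>4\delta$, inequality (7) follows from (8) and Lemma 4(b).

Suppose that $n$ is not a root. Let $O$ be the set of taps where $n$ is odd. It meets every link in an even number of taps. Consider the vectors $n'\in\Lambda$ that equal $\pm1$ on $O$ and vanish elsewhere. They exist, and they satisfy $n'\equiv n\pmod2$ and $n'\preceq n$.

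One of them differs from $\pm n$. This is clear if $n$ has an entry of modulus at least $2$. Otherwise $|O|\ge4$, because $n$ is neither zero nor a root, and then there are at least four such vectors.

For this $n'$, the echo $n''=(n-n')/2$ satisfies $n''\preceq n$ and $n''\notin\{0,n\}$. So $n''\in E_2$, and its lag $u$ lies in $U_2\setminus\{0,t\}$. By Lemma 2(b),

$$|\hat C(t-2u)|\ge|c(n')|-\delta\ge|c(n)|-\delta\ge|\hat C(t)|-2\delta.$$

Thus $t$ is not primitive. ∎

**Lemma 6.** *From $\hat C$ one can compute a list of filters, corresponding one-to-one to a set $\hat L\subset L$, with the following properties. Every link used by a vector in $Q(\varepsilon_0)$ belongs to $\hat L$. Every link of $\hat L$ is used by a vector in $Q(\varepsilon_1)$. For each $\ell\in\hat L$, the offsets are exact up to a common shift and reflection, and $(w_e)_{e\in\ell}$ is estimated up to a common sign with $\ell^1$ error at most $\varepsilon_3$.*

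*Proof.* Take a primitive $t\in U_0$. It is the lag of a root $r=\mathbf 1_e-\mathbf 1_f\in E_1$ of some link $\ell$. So $\ell$ is used by a vector in $Q(\varepsilon_1)$. All roots of $\ell$ then lie in $E_1$, and their lags are primitive.

Extend $\{0,t\}$ greedily to a maximal set of integers whose pairwise differences are primitive. By Lemma 4(a), each relation $t'-t''=t'''$ between primitive lags comes from the same relation between roots. The roots $r'$ for which $r'-r$ is a root are of two kinds:

$$\mathbf 1_e-\mathbf 1_k\quad\text{and}\quad\mathbf 1_k-\mathbf 1_f,\qquad k\in\ell\setminus\{e,f\}.$$

Two distinct roots in this list differ by a root exactly when they are of the same kind. The maximal set is therefore $\{s_e-s_k:k\in\ell\}$ or $\{s_k-s_f:k\in\ell\}$.

Do this for every primitive $t\in U_0$, and keep one representative among the resulting sets that have the same differences. This defines $\hat L$. A link used by a vector in $Q(\varepsilon_0)$ has its root lags in $U_0$, so it is found.

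Since $\hat C$ is even, the recovered offsets suffice to evaluate it at the lags of the echoes in Lemma 2(d). These echoes belong to $E^*$. Each difference of amplitudes in Lemma 2(d) is at least $\varepsilon_2$ by (8), and is estimated within $2\delta$. We thus obtain all ratios $|w_e|/|w_k|$ with relative error $O(\delta/\varepsilon_2)$. The signs of $\hat C$ at the root lags give the signs of the products $w_ew_f$, by Lemma 2(a). After normalization to $\ell^1$ norm one, the error is $O(\delta/\varepsilon_2)\le\varepsilon_3$. ∎

A common shift, reflection or sign does not change $x_\ell(\nu)$. Lemma 6 therefore supplies trigonometric polynomials $\hat x_\ell(\nu)$ with $\|\hat x_\ell\|_{\mathcal F}\le1$ and

$$\|\hat x^q-x^q\|_{\mathcal F}\le2|q|\,\varepsilon_3\qquad\text{for }q\text{ supported in }\hat L.\tag{9}$$

### 6.2 Recovering the pathway series

We first list candidate monomials. For each $\ell\in\hat L$ fix one root lag $t_\ell=r_\ell\cdot s$. Let $\hat Q$ be the smallest set that contains $0$ and satisfies, for all $\ell\in\hat L$,

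$$q\in\hat Q\ \text{ and }\ t_\ell+\sum_{\ell'}q_{\ell'}t_{\ell'}\in U_0\quad\Longrightarrow\quad q+\mathbf 1_\ell\in\hat Q.\tag{10}$$

Write $[f]_t$ for the coefficient of $e^{-2\pi i\nu t}$ in $f$. Let $(\hat A_q)_{q\in\hat Q}$ solve the linear program

$$\text{minimize }\sum_{t\in U_1}\Big|\hat C(t)-\sum_{q\in\hat Q}\hat A_q\,[\hat x^q]_t\Big|\quad\text{subject to }\hat A_q\ge0,\ \sum_q\hat A_q\le B.\tag{11}$$

Set $\hat A_q=0$ outside $\hat Q$, and let $P(x)=\sum_{q\in\hat Q}(\hat A_q-A_q)x^q$.

**Lemma 7.** *We have $Q(\varepsilon_0)\subset\hat Q$ and $|\hat Q|\le|E_1|$. Every $q\in\hat Q$ satisfies $|q|\le D$ and $\Lambda(q)\subset E_1$. For $j\le J+1$, the homogeneous part $P_j$ is bounded by $\gamma^{14}$ on the unit polydisc. Moreover,*

$$|\hat A_q-A_q|\le\gamma^{14}\qquad\text{for all }|q|\le J+1.\tag{12}$$

*Proof.* Put $n_q=\sum_\ell q_\ell r_\ell$. The map $q\mapsto n_q$ is injective, and $n_q\in\Lambda(q')$ if and only if $q\le q'$ coordinatewise.

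If $q\le q'\in Q(\varepsilon_0)$, then $n_q\in E_0$, so its lag lies in $U_0$. Induction on $|q|$ gives $q\in\hat Q$.

Conversely, $n_q\in E_1$ for all $q\in\hat Q$, again by induction. Indeed, in (10) the echo $n_q+r_\ell$ belongs to $E^*$ and has the lag of an element of $E_1$. By Lemma 4(a) it equals that element. So every $q\in\hat Q$ lies below a vector in $Q(\varepsilon_1)$. This proves the assertions about $\hat Q$. It also shows that all lags of $\hat x^q$ lie in $U_1$.

The true coefficients, restricted to $\hat Q$, are feasible for (11). By Lemma 4(b), Lemma 3(b) and (9), their objective value is at most

$$|U_1|\,\delta+\sqrt B\,\varepsilon_0+2BD\varepsilon_3\le2\sqrt B\,\varepsilon_0.$$

Here we used $|U_1|\le|E_2|\le B\varepsilon_2^{-a}$. The minimizer does at least as well, so $\|P(\hat x(\nu))\|_{\mathcal F}\le4\sqrt B\varepsilon_0$. Another use of (9) gives

$$\|P(x(\nu))\|_{\mathcal F}\le5\sqrt B\,\varepsilon_0.$$

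The function $z\mapsto P(x(z))$ has Fourier support in $E_1$, where distinct echoes have distinct lags. Its $\mathcal F$-norm thus equals that of $\nu\mapsto P(x(\nu))$. Hence $|P(x(z))|\le5\sqrt B\varepsilon_0$ on the *whole torus*, including the points that no frequency visits.

On the torus, different links have separate variables. Align the phases of all taps of a link, and then rotate a smallest tap $e$ through half a turn. This moves $x_\ell$ from $1$ to $(1-2|w_e|)^2$, which is at most $1-1/\kappa$ because $1/\kappa\le|w_e|\le1/3$. So $x(z)$ covers the cube $[1-1/\kappa,1]^{\hat L}$.

Since $|P|\le2B$ on the unit polydisc, Lemma 1 applies to $P/(2B)$. For $j\le J+1$ it bounds $P_j$ and its coefficients by

$$O\big((8\kappa)^{J+1}\varepsilon_0^\theta\big)=O(\gamma^{15})\le\gamma^{14}.$$

Finally, for $q\notin\hat Q$ we have $\hat A_q=0$ and $A_q\le\varepsilon_0^2\le\gamma^{14}$. ∎

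### 6.3 Recovering the graph

Call $q$ *accepted* if $|q|\le J$ and $\hat A_q\ge\gamma^6/2$. Call it *detected* if $|q|\le J+1$ and $\hat A_q>\gamma^{14}$. By (12), accepted and detected vectors are walk vectors. A *step* is a pair $(q,\ell)$ such that $q$ and $q+\mathbf 1_\ell$ are both accepted.

Introduce a symbol $[q]$ for each accepted $q$, and symbols $\mathrm{head}(\ell)$ and $\mathrm{tail}(\ell)$ for each $\ell\in\hat L$. Merge them by the following rules.

- **(R1)** For a step $(q,\ell)$ with $q+2\cdot\mathbf 1_\ell$ detected, declare $\ell$ a self-loop and merge its two ends. If $\mathbf 1_\ell$ is detected, merge them with $[0]$ as well.
- **(R2)** For every other step $(q,\ell)$, merge $\mathrm{head}(\ell)$ with $[q]$, and $\mathrm{tail}(\ell)$ with $[q+\mathbf 1_\ell]$.
- **(R3)** Let $(q,\ell)$ be a step as in (R2), and $\ell'$ a declared self-loop. If $q+\mathbf 1_\ell+\mathbf 1_{\ell'}$ is detected and $q+\mathbf 1_{\ell'}$ is not, merge the ends of $\ell'$ with $\mathrm{tail}(\ell)$.

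The graph $\hat G$ has links $\hat L$. Its nodes are the resulting classes that contain a link end or $[0]$, and the class of $[0]$ is marked as the sensor.

**Lemma 8.** *Link ends that meet in $\hat G$ meet in $G$, and ends at the marked node lie at $o$. Conversely, if $v$ is the head of an audible link, then all ends of audible links at $v$ meet in $\hat G$, at the marked node if $v=o$.*

*Proof.* Interpret $[q]$ as $\mathrm{start}(q)$. We first show that every merge is correct.

If $q$ and $q+\mathbf 1_\ell$ are walk vectors and $\ell$ is not a self-loop, then (2) forces

$$\mathrm{head}(\ell)=\mathrm{start}(q),\qquad\mathrm{tail}(\ell)=\mathrm{start}(q+\mathbf 1_\ell).\tag{13}$$

In that case $q+2\cdot\mathbf 1_\ell$ is not a walk vector, since a second use of (13) would give $\mathrm{head}(\ell)=\mathrm{tail}(\ell)$.

Now let $\ell'$ be a self-loop that occurs in a step. Accepted vectors have $A_q\ge\gamma^6/4$. Splitting walks at their first use of $\ell'$ shows that $\alpha_q\le B\beta_{\ell'}$ whenever $q_{\ell'}\ge1$. Hence $\beta_{\ell'}^2\ge\gamma^6/(4B^2)$.

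If an accepted $q$ visits the node of $\ell'$, inserting $\ell'$ at the first visit is an injection of walks. Thus

$$A_{q+\mathbf 1_{\ell'}}\ge\beta_{\ell'}^2A_q\ge\gamma^{12}/(16B^2)>2\gamma^{14}.$$

If $q$ does not visit that node, $q+\mathbf 1_{\ell'}$ is not a walk vector. So, for accepted $q$,

$$q+\mathbf 1_{\ell'}\text{ is detected}\iff q\text{ visits the node of }\ell'.\tag{14}$$

It follows that (R1) declares exactly the self-loops that occur in steps, and that its merges are correct. Rule (R2) is (13). In (R3), the only node that $q+\mathbf 1_\ell$ can visit and $q$ cannot is $\mathrm{tail}(\ell)$, so (14) justifies the merge.

We turn to the converse. For each node $v$ on an audible walk, let $p_v$ be the vector of an audible walk from $v$ of largest gain. It is a simple path, and $p_o=0$. If $\ell:v\to u$ is audible, then $\ell$ followed by $p_u$ is an audible walk. An audible walk, preceded by at most one audible link, has gain at least $\gamma^2$. Its vector therefore has $|q|\le J$ and $A_q\ge\gamma^6$, and is accepted.

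Let $v$ be the head of an audible link. We show that every end of an audible link at $v$ is merged with $[p_v]$.

*Incoming links.* If $\ell$ enters $v$ from another node, apply (R2) to the step $(p_v,\ell)$.

*Self-loops.* An audible self-loop $\ell'$ at $v$ occurs in the step $(p_v,\ell')$. If $v=o$, apply (R1). Otherwise let $\ell$ be the first link of $p_v$. The path $p_v-\mathbf 1_\ell$ avoids $v$. Rules (R3) and (R2), applied to the step $(p_v-\mathbf 1_\ell,\ell)$, merge the ends of $\ell'$ with $[p_v]$.

*Outgoing links.* Let $\ell:v\to u$ be audible with $u\neq v$, and put $q=p_u+\mathbf 1_\ell$. Rule (R2) merges $\mathrm{tail}(\ell)$ with $[q]$. If an audible link $\ell'$ enters $v$ from another node, then $(q,\ell')$ and $(p_v,\ell')$ are both steps, so $[q]$ is merged with $[p_v]$. If there is no such link, then $v$ has an audible self-loop and $p_u$ avoids $v$. Rule (R3) then merges $\mathrm{tail}(\ell)$ with that self-loop, and hence with $[p_v]$. ∎

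### 6.4 The reconstruction theorem

**Theorem 2 (Reconstruction from one time series).** *For every $\rho\in(0,1)$ and $\kappa\ge3$ there are a constant $K$ and an algorithm with the following property. Let $0<\gamma\le1/2$. Consider any network that satisfies (A1)–(A3), $\sigma_o\ge\gamma$ and Postulate 1, with*

$$m\ge\gamma^{-K},\qquad M\ge m\gamma^{-K},\qquad T\ge m\gamma^{-K}.$$

*Given $\gamma$, $m$ and $Y(1),\dots,Y(T)$, the algorithm runs in time polynomial in $T$. It returns a graph $\hat G$ with a marked node, a filter for each link, and coefficients $\hat A_q$. With probability at least $1-\gamma$ over the delays and the noise, the links of $\hat G$ correspond one-to-one to a set $\hat L\subset L$, and the following hold.*

*(i) **Links.** The set $\hat L$ contains every $\gamma$-audible link, and each of its links lies on a walk to $o$. For each link of $\hat L$, the offsets are exact up to a common shift and reflection. The normalized coefficients are correct up to a common sign and an $\ell^1$ error of at most $\gamma$.*

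*(ii) **Junctions.** Link ends that meet in $\hat G$ meet in $G$, and ends at the marked node lie at $o$. At every node that receives a $\gamma$-audible link, all ends of $\gamma$-audible links meet in $\hat G$, at the marked node if that node is $o$.*

*(iii) **Lesions.** Simultaneously for all $F\subset L$, the variance that $Y$ would have after removal of the links outside $F$ can be computed within $\gamma$, in polynomial time, from the output and $F\cap\hat L$.*

Running time is counted with unit cost for arithmetic on the samples. All later steps use rational numbers of polynomial length.

*Proof.* Replacing $\gamma$ by a fixed power of itself strengthens the conclusions and only changes $K$. So we may assume that $\gamma$ is as small as Section 5.3 requires. We may also take $\rho$ rational. On the event of Lemma 4, statements (i) and (ii) follow from Lemmas 6 and 8. For (i), note that the vector of an audible walk has $\alpha_q\ge\gamma^2\ge\varepsilon_0$.

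For (iii), use the estimate

$$\sum_{|q|\le J,\ \operatorname{supp}q\subset F}\hat A_q\,[\hat x^q]_0.$$

By (9), replacing $\hat x$ with $x$ changes it by at most $2BJ\varepsilon_3$. For $q\in\hat Q$, Lemma 4(a) gives $[x^q]_0=\int x(z)^q\,dz$. Next replace $\hat A_q$ with $A_q$ on $\hat Q$. The change is an average of $\sum_{j\le J}P_j$ over points of $[0,1]^{\hat L}$, so it is at most $(J+1)\gamma^{14}$ by Lemma 7. The omitted monomials contribute at most $\sqrt B\varepsilon_0+B\rho^{2J}$, and $\rho^{2J}\le\gamma^4$. Together with Lemma 4(d), the total error is less than $\gamma$.

There are $O(Dm)$ lags. The test (7), the greedy construction and the merging rules therefore take polynomial time. By Lemmas 3 and 7, so do the construction of $\hat Q$ and the linear program (11). Outside the event of Lemma 4, we stop the algorithm if a step fails or this time bound is exceeded. ∎

The theorem imposes no lower bound on the strengths of the inaudible links, and no bound on their number. When there are none, it gives the whole network.

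**Corollary 1 (The whole network).** *In the setting of Theorem 2, suppose that every link is $\gamma$-audible, that every node other than $o$ has an outgoing link, and that every node with several outgoing links has an incoming link. Then, with probability at least $1-\gamma$, the marked graph $\hat G$ is isomorphic to $(G,o)$. For each link $\ell:v\to u$, the filter with coefficients $(\sigma_v/\sigma_u)b_e$ is recovered up to sign, shift and time reversal, with relative $\ell^1$ error at most $\gamma$.*

*Proof.* A node other than $o$ without incoming links carries just one link end. So (i) and (ii) give the isomorphism.

For $\ell:v\to u$, choose a step $(p,\ell)$ in which $p$ is a simple path from $u$ to $o$. Such a step exists by the proof of Lemma 8, and it can be recognized in $\hat G$. A walk with vector $p+\mathbf 1_\ell$ must use $\ell$ first, since otherwise it could not return to $v$. Hence $W(p)=W(p+\mathbf 1_\ell)=1$, and

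$$A_{p+\mathbf 1_\ell}/A_p=\beta_\ell^2\sigma_v^2/\sigma_u^2.$$

By (12), this ratio is estimated with relative error $O(\gamma^8)$. Lemma 6 supplies the normalized coefficients. ∎

The factor $\sigma_v/\sigma_u$ expresses the filter in units of the noise levels. Some such choice is needed, because hidden signals can be rescaled.

**Remark 2.** Suppose that $G$ is strongly connected, with $N\geq2$ nodes and diameter $d$, and that $\beta_\ell\ge\beta$ and $\sigma_v\ge\beta$ throughout. Then every link is $\beta^{d+1}$-audible. So $1/\gamma$ can be taken polynomial in $N$ whenever $d\log(1/\beta)=O(\log N)$. This covers directed expanders with constant link strengths, and dense graphs of bounded diameter with polynomially small strengths. Taking $m$ and $T$ as small as (6) permits gives the special case stated in the introduction.

We can also return to the question of [1], now allowing hidden common causes and influence in both directions. Run the algorithm on separate recordings of two nodes $u$ and $v$. Report that $u$ *causes* $v$ if a link entering the marked node in the output for $u$ has the same offsets, up to shift and reflection, as a link in the output for $v$.

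**Corollary 2 (Cause and effect).** *Suppose that the hypotheses of Theorem 2 hold for both sensors, with $K$ enlarged if necessary. With probability at least $1-3\gamma$, the report is made only if $G$ has a directed path from $u$ to $v$. It is made whenever a walk that is $\gamma$-audible at $v$ contains a link entering $u$.*

*Proof.* By Lemmas 3 and 6, both outputs lie in a set of $\gamma^{-O(1)}$ links that does not depend on the delays. Two distinct links have matching offsets with probability at most $\kappa^2/m$. So, except with a further probability $\gamma$, matching links are identical. A link that enters $u$ and lies on a walk to $v$ yields the required path. Conversely, the link in the last assertion is by itself an audible walk at $u$. By Theorem 2 it appears in both outputs, and it enters the marked node in the output for $u$. ∎

## 7 The Algorithm and Its Limits

The constructions above combine into the following procedure.

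> **Algorithm 1: Network inference from one spectrum**
>
> **Input:** $Y(1),\dots,Y(T)$ and the parameters $\gamma,m,\rho,\kappa$.
>
> 1. Compute $\hat C(t)$ for $|t|\le3Dm$.
> 2. Find the primitive lags with the test (7).
> 3. Group them into links and estimate the filters as in Lemma 6.
> 4. List the candidate monomials by (10), and solve (11).
> 5. Join the links by (R1)–(R3).

The algorithm needs neither the number of nodes nor $M$. The recording may even be much shorter than the conduction delays.

Three restrictions in the results cannot be removed.

**Proposition 1.** *Let the noise be Gaussian.*

*(a) Deciding whether a $\gamma$-audible link exists, with error probability at most $1/3$ for all networks in the class, requires $T=\Omega(\gamma^{-4})$ as $\gamma\to0$.*

*(b) If links may have two taps, the order of two filters along a chain can be unidentifiable, even from the exact spectrum.*

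*(c) Suppose $\sigma_o>0$, and let $v\ne o$ have no incoming link. Split $v$ into independent copies, one for each outgoing link, with the same noise level. For fixed $m$ and $T$, the total variation distance between the recordings of the two networks tends to zero as $M\to\infty$.*

*Proof.* (a) Compare an isolated sensor with a sensor fed by one link of strength $\beta_\ell=\gamma$, with all noise levels equal to one. The covariance matrices of the recordings are $I$ and $I+H$, where $0\le H\le\gamma^2I$. For any delays, the relative entropy of the second law with respect to the first is

$$\tfrac12\operatorname{tr}\big(H-\log(I+H)\big)\le T\gamma^4/4.$$

Pinsker's inequality gives the claim.

(b) Take $u\to v\to o$ with $\sigma_u^2=1/2$, $\sigma_v=0.2$ and $\sigma_o=1$. Give $u\to v$ the coefficients $(0.4,0.4)$ with tap spacing $d_1$, and $v\to o$ the coefficients $(0.4,0.2)$ with tap spacing $d_2$. Then

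$$S(\nu)=1+(0.2+0.16\cos2\pi\nu d_1)(0.2+0.16\cos2\pi\nu d_2).$$

Exchanging $d_1$ and $d_2$ changes neither the spectrum nor the probability under Postulate 1.

(c) Splitting $v$ leaves every $A_q$ unchanged. Fix the offsets. As in the bound for $Z_2$, the off-diagonal terms of (4) contribute $O((T+m)/M)$ in expectation to the lags up to $T$. Both covariance matrices thus converge in probability to the Toeplitz matrix of $\Phi(x(\nu))$. This matrix is positive definite, because $\Phi\ge\sigma_o^2$. Hence both laws converge in total variation to the same Gaussian law. Averaging over the offsets finishes the proof. ∎

## 8 Discussion and Outlook

For linear networks satisfying (A1)–(A3), with independent delays on two sufficiently separated scales, one power spectrum contains the audible part of the wiring diagram and the effect of every lesion on the recorded power. Both can be extracted at polynomial cost. The exception concerns junctions at nodes without audible input. Feedback and hidden nodes need no additional assumption. Faithfulness is not assumed either, since the contributions to an echo never cancel.

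The result is theoretical. The exponent $K$ is large, we have not optimized it, and we report no experiments. Proposition 1(a) shows that some power of $1/\gamma$ is unavoidable, but leaves a wide gap. The algorithm does not recover the conduction delays or the time orientation of individual filters.

Several questions remain open. One is whether polynomial-time reconstruction survives when $M$ is comparable to $m$, so that the off-diagonal terms of (4) mix with the roots. Another is whether the sparse filters and white inputs can be replaced by dense filters and arbitrary coloured inputs. Nonlinear mechanisms, already raised in [1], are also outside the present argument.
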